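# Learning Where to Probe: Optimal Parameter-Free Variance Reduced Zeroth-Order Optimization under Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced zeroth-order methods find an $\epsilon$-stationary point of an average of $n$ smooth nonconvex functions on $\mathbb R^d$ with $O(nd+d\sqrt n\,\kappa)$ function values, where $\kappa=L\Delta/\epsilon^2$. We determine how much of the factor $d$ is necessary when each component has its own unknown curvature matrix of effective rank $r\le d$. Up to logarithms, and for $d$ at least polylogarithmic, the optimal query complexity is

$$\min\Big\{\,nr\kappa,\quad nd+d\sqrt n\,\kappa,\quad nd+d\,r^{1/3}(n\kappa)^{2/3}+\sqrt{ndr}\,\kappa\,\Big\}.$$

It is attained by a method whose only inputs are $n$ and $d$, and which learns its probing directions by a move-to-front rule. The lower bound holds for all randomized algorithms with exact function values.

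There are three consequences. At high accuracy, the factor $d$ improves to $\sqrt{dr}$. Variance reduction gains at most logarithmic factors once $d\ge nr$. Not knowing the curvature matrices costs a worst-case factor $\widetilde\Theta(d^{1/3})$, so smooth nonconvex zeroth-order optimization has a polynomial price of adaptivity.

## 1 Introduction

We study the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth and a query returns one number $f_i(x)$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

ZO-SPIDER (Fang et al., 2018; Ji et al., 2019) uses $O(nd+d\sqrt n\kappa)$ queries. PF-VRZO (Anonymous), the starting point of this work, removes the need to tune its step size and smoothing parameter. Its authors ask whether adaptivity has an unavoidable cost for smooth nonconvex problems, as it does for nonsmooth convex ones (Carmon & Hinder, 2024).

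These methods fix one design choice in advance: the directions in which they probe. Coordinates and isotropic random directions both lose a factor $d$. Without variance reduction, this factor can be replaced by the *effective rank* $r$ of the curvature. This is the standard explanation for the success of zeroth-order methods on large models (Malladi et al., 2023; Yue et al., 2023). On (1), it gives $O(nr\kappa)$ queries. Thus one approach saves $\sqrt n$ and the other saves $d/r$.

> **Q1.** Can a variance-reduced method profit from low effective rank when every component has different curvature and none of it is known?

**A1.** Yes. We keep an orthonormal basis for each component and probe its $j$-th vector with probability proportional to $1/j$. At each full gradient computation, we move the component's latest gradient increment to the front of its basis. The leading term becomes $\widetilde O(\sqrt{ndr}\,\kappa)$.

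> **Q2.** Can the two savings be combined in full, giving $r\sqrt n\kappa$? Does the algorithm pay for not knowing the curvature?

**A2.** They cannot be combined in full, even when all components share one known diagonal curvature matrix. Unknown matrices force an additional term $d\,r^{1/3}(n\kappa)^{2/3}$ in the variance-reduced rate. This can multiply the complexity by $d^{1/3}$.

**Table 1.** Query complexity up to logarithms. VR stands for variance reduction.

| Method | VR? | Param-free? | Complexity |
|---|---|---|---|
| ZO-SPIDER | ✓ | ✗ | $nd+d\sqrt n\kappa$ |
| PF-VRZO-coord | ✓ | ✓ | $nd+d\sqrt n(1+\Delta+L^2)^2\epsilon^{-2}$ |
| Full-batch random search | ✗ | ✗ | $nr\kappa$ |
| Known matrices (Proposition 1; optimal) | ✓ | ✗ | $\min\{nr\kappa,\ nd+\sqrt{ndr}\kappa\}$ |
| **Algorithm 2** (Theorem 2; optimal) | ✓ | ✓ | $\min\{nr\kappa,\ nd+d\sqrt n\kappa,\ nd+dr^{1/3}(n\kappa)^{2/3}+\sqrt{ndr}\kappa\}$ |

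The contributions are:

- **Adaptive probing directions.** A parameter-free method improves the ZO-SPIDER rate by up to $\sqrt{d/r}$, ignoring logarithms, while keeping its $\sqrt n$ saving.
- **Matching lower bounds.** They cover both known and unknown matrices, and they place no restriction on the queries.
- **The price of adaptivity.** Adapting to $L,\Delta,r,\epsilon$ costs only logarithms. Adapting to the directions of curvature costs $\widetilde\Theta(d^{1/3})$ in the worst case.

## 2 Preliminaries

**Remark 1.** We call a method parameter-free if it receives only $n$, $d$ and a starting point, and can be stopped at any time.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|u\|_H^2=u^\top Hu$, and $h_d=\sum_{j\le d}1/j$. The letters $c,C$, with or without subscripts, denote positive absolute constants. Tildes hide powers of $\iota=\log(2nd\kappa)$. In Theorem 2 they also hide powers of $1+|\log(L/\epsilon)|$.

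**Assumption 1 (Curvature).** There are matrices $0\preceq H_i\preceq LI$ with $\operatorname{tr}H_i\le rL$, where $1\le r\le d$, such that

$$|\langle\nabla f_i(x)-\nabla f_i(y),u\rangle|\le\|x-y\|_{H_i}\|u\|_{H_i}\qquad\text{for all }x,y,u.$$

For $C^2$ functions this means $-H_i\preceq\nabla^2f_i\preceq H_i$. The case $r=d$ is ordinary $L$-smoothness of each component, so no smooth problem is excluded. As an example, take a loss $\phi(\langle a_i,x\rangle)$ with $|\phi''|\le1$ plus a $\lambda$-smooth regularizer. It has $H_i=a_ia_i^\top+\lambda I$.

**Assumption 2 (Initial gap).** $f(x_0)-\inf f\le\Delta$, and $\kappa=L\Delta/\epsilon^2\ge1$.

**Definition 1 (Complexity).** Consider randomized algorithms that are told $n,d,L,r,\Delta,\epsilon$ and must return an $\epsilon$-stationary point with probability at least $2/3$ on every instance. Let $Q^{\rm unk}$ be the smallest sufficient query budget. Define $Q^{\rm kn}$ in the same way for algorithms that are also told $H_1,\dots,H_n$.

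To state the rates, put

$$N=\frac{\kappa}{\sqrt n},\qquad \theta_K=\min\Big\{1,\frac r{\min\{K,d\}}\Big\},\qquad K_\circ=N\sqrt{r/d}.$$

The function $\theta_K$ is nonincreasing in $K$. The unique solution of $K=N\sqrt{\theta_K}$ is

$$K_\star=\min\big\{N,\ \max\{r^{1/3}N^{2/3},K_\circ\}\big\}.$$

Define

$$\mathcal R^{\rm unk}=\min\{nr\kappa,\ nd(1+K_\star)\},\qquad \mathcal R^{\rm kn}=\min\{nr\kappa,\ nd(1+K_\circ)\}.$$

Up to constants, these are the rates in the last and second-to-last rows of Table 1.

## 3 Proposed parameter-free method

### 3.1 Zeroth-order gradient estimators

For an ordered orthonormal basis $E=(e_1,\dots,e_d)$, let

$$\bar\nabla^Ef_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x)}{\mu}\,e_j.$$

Steps will have length $\eta$, and we always take $\mu=\eta/\sqrt d$.

**Lemma 1.** For every $E$ and $x$, we have $\|\bar\nabla^Ef_i(x)-\nabla f_i(x)\|\le\eta L/2$. If $\|x-y\|\le\eta$ and $D=\bar\nabla^Ef_i(y)-\bar\nabla^Ef_i(x)$, then

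$$DD^\top\preceq M_i:=2\eta^2L\Big(H_i+\frac{rL}dI\Big).$$

Moreover, $\|M_i\|\le4\eta^2L^2$ and $\operatorname{tr}M_i\le4r\eta^2L^2$.

### 3.2 Adaptive probing directions

Draw $j$ with probability $\pi_j=1/(jh_d)$. Then $\langle e_j,D\rangle e_j/\pi_j$ is an unbiased estimate of $D$ and costs four queries. Its second moment is $h_d\operatorname{cost}(E,D)$, where

$$\operatorname{cost}(E,D)=\sum_{j=1}^d j\,\langle e_j,D\rangle^2.$$

Let $\operatorname{MTF}(E,D)$ be the basis obtained by applying Gram–Schmidt to $(D,e_1,\dots,e_d)$ and discarding the vector whose residual is zero. This is a linear-algebraic version of the move-to-front rule for lists (Sleator & Tarjan, 1985).

**Lemma 2 (Move to front).** Suppose $M\succeq0$ and $D_sD_s^\top\preceq M$ for $s=1,\dots,Z$. Let $E_{s+1}=\operatorname{MTF}(E_s,D_s)$, with $E_1$ arbitrary. Then

$$\sum_{s=1}^Z\operatorname{cost}(E_s,D_s)\le(d+h_dZ)\operatorname{tr}M.$$

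The rule does not use $M$, and the vectors $D_s$ may be chosen adversarially.

### 3.3 Variance reduction with learned bases

**Algorithm 1: MTF-VRZO$(\eta,K)$**, for an integer $K\ge1$.

1. Let every $E_i$ be the standard basis. Set $v_0=\frac1n\sum_i\bar\nabla^{E_i}f_i(x_0)$ and $T=ndK$.
2. For $t=0,\dots,T-1$:
   - Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$.
   - Write $D_{t,i}=\bar\nabla^{E_i}f_i(x_{t+1})-\bar\nabla^{E_i}f_i(x_t)$, without computing it.
   - With probability $1/(nd)$, *refresh*. For every $i$, compute $D_{t,i}$ and set $E_i\leftarrow\operatorname{MTF}(E_i,D_{t,i})$. Then set $v_{t+1}=\frac1n\sum_i\bar\nabla^{E_i}f_i(x_{t+1})$ in the new bases.
   - Otherwise draw $i$ uniformly and $j\sim\pi$. With $e$ the $j$-th vector of $E_i$, set $v_{t+1}=v_t+\langle e,D_{t,i}\rangle e/\pi_j$.
3. Return a uniformly random one of $x_0,\dots,x_{T-1}$.

**Explanation of Algorithm 1.** The normalized step comes from SPIDER and the random refresh from PAGE (Li et al., 2021). Here the random refresh has a second role. The increments it sees are a fair sample of all increments, so Lemma 2 also controls the variance between refreshes.

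Let $G_t=\frac1n\sum_i\bar\nabla^{E_i}f_i(x_t)$, in the bases held at the start of iteration $t$. Smoothness and the inequality $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$ give

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\underbrace{\frac\Delta{\eta T}+\frac{\eta L}2}_{\text{part I}}+\underbrace{\frac2T\sum_{t<T}\mathbb E\|v_t-G_t\|}_{\text{part II}}+\underbrace{\frac2T\sum_{t<T}\mathbb E\|G_t-\nabla f(x_t)\|}_{\text{part III}}.\tag{2}$$

Lemma 1 bounds part III by $\eta L$.

**Lemma 3 (Part II).** $\ \frac1T\sum_{t<T}\mathbb E\|v_t-G_t\|^2\le8h_d^2\,\eta^2L^2\,nd^2\theta_K$.

**Theorem 1 (Convergence of Algorithm 1).** Under Assumptions 1 and 2, Algorithm 1 makes at most $12ndK$ queries in expectation, and its output satisfies

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta\,ndK}+8h_d\,\eta L\,d\sqrt{n\theta_K}.\tag{3}$$

### 3.4 Adaptive step size

When $d$ is very large, plain random search is better. Let $\operatorname{RS}(\eta,B)$ make $B$ steps. Each step draws $u$ uniformly from $\{\pm1\}^d$ and moves to whichever of $x\pm\eta u$ has the smaller value of $f$ (cf. Bergou et al., 2020). It returns a uniformly random one of $x_0,\dots,x_{B-1}$.

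**Proposition 1 (Tuned rates).** $Q^{\rm unk}=O(h_d\mathcal R^{\rm unk})$ and $Q^{\rm kn}=O(\mathcal R^{\rm kn})$.

Both routines have one scale parameter, which a grid search removes.

**Algorithm 2.** For stages $s=1,2,\dots$:

1. For each integer $j$ with $|j|<2^s$, put $B=\lfloor2^s/(1+|j|)\rfloor$ and run $\operatorname{RS}(2^j,B)$. If $B\ge d$, also run MTF-VRZO$(2^j,\lfloor B/d\rfloor)$, and abandon it after $240nB$ queries. All runs start at $x_0$.
2. Let $b=24(s+6)$ and $\mu_s=2^{-2^s}$. Using fresh sign vectors $u_1,\dots,u_b$, give each returned point $x$ the score
$$\Big(\frac1b\sum_{l=1}^b\frac{(f(x+\mu_su_l)-f(x))^2}{\mu_s^2}\Big)^{1/2}.$$
3. Pad the stage to its worst-case number of queries. Make the point of lowest score the current output.

**Theorem 2 (Parameter-free rate).** Under Assumptions 1 and 2, there is a threshold $\widetilde O(\mathcal R^{\rm unk})$ with the following property. After any fixed number of queries above it, the output of Algorithm 2 is $\epsilon$-stationary with probability at least $0.88$.

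**Remark 2 (Discussion of the complexity).** The variance-reduced rate has three regimes.

- For $N\le r$, there are too few refreshes to learn the curvature, and the rate is that of ZO-SPIDER.
- For $r\le N\le d^{3/2}r^{-1/2}$, learning dominates, and the cost grows as $\epsilon^{-4/3}$.
- For larger $N$, the method matches one that knows every $H_i$, up to logarithms.

## 4 Lower bounds

**Theorem 3.** Let $n\ge1$, $1\le r\le d$, $\kappa\ge C$ and $d\ge C\iota^2$. Then

$$Q^{\rm unk}\ge\frac{c\,\mathcal R^{\rm unk}}{1+\iota^2/r},\qquad Q^{\rm kn}\ge\frac{c\,\mathcal R^{\rm kn}}{1+\iota^2/r}.$$

The second bound holds even if all $H_i$ equal one diagonal matrix.

The hard instance makes the algorithm find $K$ hidden vectors in order. Each is the average of $n$ Gaussian shares, one per component. A function value reveals at most one linear measurement of a current share, so each vector costs $\Omega(nd)$ queries.

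The shares are large, and switching them on and off creates curvature. We place the largest curvature in only $O(\iota^2)$ switching coordinates, where it adds little to the trace. The rest lies in the span of a component's own shares, which has dimension at most $\min\{K,d\}$. This produces the same quantity $\theta_K$ as in Lemma 3.

**Corollary 1.** Under the hypotheses of Theorem 3:

1. $Q^{\rm unk}=\widetilde\Theta(\mathcal R^{\rm unk})$ and $Q^{\rm kn}=\widetilde\Theta(\mathcal R^{\rm kn})$.
2. If $d\ge nr$, both are $\widetilde\Theta(nr\kappa)$, the cost of full-batch random search.
3. $Q^{\rm unk}/Q^{\rm kn}=\widetilde O(d^{1/3})$. The ratio is $\Omega(d^{1/3})$ when $r=d^{1/3}$, $n=\lceil d^{4/3}\rceil$ and $\kappa=d$.

*Proof.* Part 1 combines Proposition 1 and Theorem 3. For part 2, $ndK_\star\ge ndK_\circ=\sqrt{ndr}\,\kappa\ge nr\kappa$.

For part 3, the identity $r^{1/3}N^{2/3}=d^{1/3}K_\circ^{2/3}$ gives $1+K_\star=O(d^{1/3}(1+K_\circ))$. At the stated parameters, $K_\circ\le1$, both $K_\star$ and $r\kappa/d$ are $\Theta(d^{1/3})$, and $\iota^2/r=O(1)$. ∎

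**Remark 3 (The term $nd$).** For $r=d$, Theorem 3 gives $\Omega(nd+d\sqrt n\kappa)$. The random-direction guarantee in Anonymous (Theorem 2) would give $\widetilde O(n+d\sqrt n)$ queries for fixed $L,\Delta,\epsilon$, so it cannot hold as stated. Its proof (Lemma D.5 there) treats a refresh along one random direction as having zero error. The coordinate variant is not affected by this issue.

## 5 Conclusion

We have determined, up to logarithms, the zeroth-order complexity of smooth nonconvex finite sums as a function of effective rank, with known and with unknown curvature. One parameter-free method attains the latter rate.

The results count exact function values only. As written, Algorithm 1 stores $nd^2$ numbers, and Algorithm 2 uses very small radii. Limited memory, finite precision, the remaining logarithms and dimensions below $C\iota^2$ are left open.

## A Related work

### A.1 Zeroth-order optimization

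Rates governed by the curvature trace appear in Yue et al. (2023) and Malladi et al. (2023). Our analysis of random search follows their reasoning. Maheswaranathan et al. (2019) bias random search toward the span of recent surrogate gradients. Lemma 2 gives a worst-case guarantee for a multiscale rule of this kind.

The upper bound for known matrices is essentially importance-sampled PAGE (Tyurin et al., 2022) with matrix-aware sparsification (Safaryan et al., 2021). The new parts are its optimality and the treatment of unknown matrices.

Xia & Yuan (2026) prove exact-value lower bounds for a single nonconvex function, and Peng et al. (2026b) study that setting under low curvature trace. Peng et al. (2026a) prove the first-order finite-sum bound $\Omega(n+\sqrt n\kappa)$. We borrow their idea of spreading a hidden direction over all components. Gated chains of hidden vectors go back to Carmon et al. (2020). Those chains use at least one dimension per stage, which our trace budget does not allow, so we replace them by a tree.

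### A.2 Parameter-free optimization

Ren & Luo (2025) treat convex zeroth-order problems. Kavis et al. (2022) and Marumo & Takeda (2026) give parameter-free first-order variance reduction. Grid search with validation, as in Algorithm 2, is used by Attia & Koren (2024) and Khaled & Jin (2024).

## B Useful facts

**Fact B.1 (Small balls).** Let $Z$ be Gaussian with any mean and covariance $\Sigma$. Markov's inequality applied to $e^{-t\|Z\|^2}$ gives

$$\Pr(\|Z\|\le a)\le e^{ta^2}\det(I+2t\Sigma)^{-1/2}\qquad(t>0).$$

Suppose $\Sigma\preceq I/p$ and $\operatorname{tr}\Sigma\ge1/2$. Taking $t=p/2$ and using $\log(1+z)\ge z\log2$ on $[0,1]$ gives $\Pr(\|Z\|\le1/2)\le e^{-p/25}$.

**Fact B.2 (Adaptive measurements).** Let $\xi_1,\dots,\xi_n\sim\mathcal N(0,\sigma^2I_p)$ be independent. Observe at most $np/2$ numbers $\langle\xi_i,y\rangle$, choosing each pair $(i,y)$ from the earlier observations. By successive Gaussian conditioning, $\frac1n\sum_i\xi_i$ is conditionally Gaussian with covariance

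$$\Sigma=\frac{\sigma^2}{n^2}\sum_i(I-J_i),$$

where $J_i$ projects onto the directions measured on $\xi_i$. Hence $\Sigma\preceq\sigma^2I/n$ and $\operatorname{tr}\Sigma\ge\sigma^2p/(2n)$.

**Fact B.3 (Ledoux & Talagrand, 1991).** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$. If $\chi$ is $\lambda$-Lipschitz, $\chi(0)=0$, and $\varepsilon_i$ are independent signs, then for bounded $S\subset\mathbb R^n$,

$$\mathbb E\sup_{z\in S}\sum_i\varepsilon_i\chi(z_i)\le\lambda\,\mathbb E\sup_{z\in S}\sum_i\varepsilon_iz_i.$$

**Fact B.4 (Szarek, 1976; Achlioptas, 2003).** For a uniform sign vector $u$, $\mathbb E|\langle g,u\rangle|\ge\|g\|/\sqrt2$. The average of $b$ independent copies of $\langle g,u\rangle^2$ lies in $[\frac12\|g\|^2,\frac32\|g\|^2]$ with probability at least $1-2e^{-b/24}$.

## C Proofs of the upper bounds

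### C.1 Proof of Lemma 1

By Assumption 1, the $j$-th difference quotient has error at most $\frac\mu2e_j^\top H_ie_j$. Also $\sum_j(e_j^\top H_ie_j)^2\le L\operatorname{tr}H_i\le rL^2$. So the error vector has norm at most $\frac{\eta L}2\sqrt{r/d}\le\frac{\eta L}2$. For every $u$, it follows that

$$|\langle u,D\rangle|\le\eta\sqrt L\,\|u\|_{H_i}+\eta L\sqrt{r/d}\,\|u\|.$$

Squaring gives $\langle u,D\rangle^2\le u^\top M_iu$. The norm and trace bounds are immediate. ∎

### C.2 Proof of Lemma 2

Let $S_{s,j}$ be the span of the first $j$ vectors of $E_s$. By construction, $S_{s+1,j+1}$ contains $D_s$ and $S_{s,j}$. By induction, $S_{s,j}$ contains the $\min\{j,s-1\}$ vectors that immediately precede $D_s$. Also,

$$\operatorname{cost}(E_s,D_s)=\sum_{j=1}^d\operatorname{dist}(D_s,S_{s,j-1})^2.$$

Fix $j$ and split $1,\dots,Z$ into $\lceil Z/j\rceil$ blocks of at most $j$ consecutive indices. Within a block, let $z_s$ be the component of $D_s$ orthogonal to the earlier vectors of the block. Those vectors lie in $S_{s,j-1}$, so $\operatorname{dist}(D_s,S_{s,j-1})\le\|z_s\|$.

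For nonzero $z_s$, the vectors $\hat z_s=z_s/\|z_s\|$ are orthonormal within the block, and

$$\|z_s\|^2=\langle\hat z_s,D_s\rangle^2\le\hat z_s^\top M\hat z_s.$$

Each block therefore contributes at most $\operatorname{tr}M$. Finally, $\sum_{j\le d}\lceil Z/j\rceil\le d+h_dZ$. ∎

### C.3 Proof of Lemma 3

Put $p=1/(nd)$ and $\nu_t=\frac{h_d}n\sum_i\operatorname{cost}(E_i,D_{t,i})$, in the bases held at the start of iteration $t$.

A refresh gives $v_{t+1}=G_{t+1}$. Otherwise the bases are unchanged, and the sampled increment has conditional mean $G_{t+1}-G_t$ and second moment $\nu_t$. Thus

$$\mathbb E\|v_{t+1}-G_{t+1}\|^2\le(1-p)\,\mathbb E\|v_t-G_t\|^2+\mathbb E\nu_t.$$

Since $v_0=G_0$, summation gives

$$\sum_{t<T}\mathbb E\|v_t-G_t\|^2\le nd\sum_{t<T}\mathbb E\nu_t.\tag{4}$$

The number $\nu_t$ is determined before the refresh coin of iteration $t$ is tossed. The expected number of refreshes is $K$. Applying Lemmas 1 and 2 to each component on each sample path, we get

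$$p\sum_{t<T}\mathbb E\nu_t=\mathbb E\sum_{t\text{ a refresh}}\nu_t\le4r\eta^2L^2\,h_d(d+h_dK).$$

Divide by $pT=K$:

$$\frac1T\sum_{t<T}\mathbb E\nu_t\le8h_d^2\eta^2L^2\,\frac{dr}{\min\{K,d\}}.$$

We also have $\nu_t\le4h_d\,d\,\eta^2L^2$, because $\operatorname{cost}(E,D)\le d\|D\|^2$. So the average of $\mathbb E\nu_t$ is at most $8h_d^2\eta^2L^2d\theta_K$. Substitute this into (4). ∎

### C.4 Proof of Theorem 1

Initialization costs at most $2nd$ queries. An iteration costs at most $4+3n(d+1)/(nd)\le10$ in expectation. By (2), Lemma 3 and Jensen's inequality,

$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\eta T}+\frac32\eta L+2\sqrt8\,h_d\eta Ld\sqrt{n\theta_K}.$$

Since $\theta_K\ge1/d$, this implies (3). ∎

### C.5 Proof of Proposition 1

*Random search.* Let $\bar H=\frac1n\sum_iH_i$. Then

$$f(x\pm\eta u)\le f(x)\pm\eta\langle\nabla f(x),u\rangle+\tfrac{\eta^2}2u^\top\bar Hu,\qquad \mathbb E\,u^\top\bar Hu\le rL.$$

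Fact B.4 and summation give $\mathbb E\|\nabla f(\hat x)\|\le\sqrt2\,(\Delta/(\eta B)+\eta rL/2)$. For a suitable power of two $\eta=\Theta(\epsilon/(rL))$, this is at most $\epsilon/80$ for all $B\ge Cr\kappa$. The cost is $2nB$.

*Unknown matrices.* For $K\ge K_\star$ we have $\sqrt{\theta_K}\le K_\star/N$. The second term of (3) is then at most $8h_d\eta\,ndK_\star\epsilon^2/\Delta$. Choose a power of two $\eta$ that puts this quantity in $(\epsilon/320,\epsilon/160]$. The first term is then $O(\epsilon h_dK_\star/K)$. So (3) is at most $\epsilon/80$ for all integers $K\ge Ch_dK_\star$.

*Known matrices.* Keep $E_i$ equal to an eigenbasis of $M_i$, and sample its vectors in proportion to their eigenvalues. The relation $DD^\top\preceq M_i$ gives $D^\top M_i^{-1}D\le1$. The estimator therefore has second moment

$$\operatorname{tr}(M_i)\,D^\top M_i^{-1}D\le4r\eta^2L^2.$$

By (4), the bound (3) holds with $1$ in place of $h_d$ and $r/d$ in place of $\theta_K$. As above, $K\ge CK_\circ$ suffices.

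In each case, Markov's inequality gives $\|\nabla f(\hat x)\|\le\epsilon/4$ with probability at least $0.95$. Abandoning Algorithm 1 after $240ndK$ queries loses at most another $0.05$. Use the cheaper of the two routines. ∎

### C.6 Proof of Theorem 2

Stage $s$ has a deterministic length $O(ns2^s)$. Take the cheaper routine for unknown matrices in Section C.5. Its step size $2^j$ satisfies $|j|=O(\iota+|\log(L/\epsilon)|)$. It works for every $B\ge B_0$, where $nB_0=O(h_d\mathcal R^{\rm unk})$.

Consider any stage with

$$2^s\ge2(1+|j|)B_0+|\log_2(4dL/\epsilon)|.$$

The first such stage ends after $\widetilde O(\mathcal R^{\rm unk})$ queries. With probability at least $0.9$, one of the stage's candidates has gradient norm at most $\epsilon/4$.

There are fewer than $2^{s+2}$ candidates. Fact B.4 holds for all their gradients except with probability $2^{s+3}e^{-s-6}<0.02$. Finite differences change each score by at most $\mu_sdL/2\le\epsilon/8$. The selected point therefore has gradient norm at most

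$$\sqrt2\,\big(\sqrt{3/2}\;\epsilon/4+\epsilon/4\big)<\epsilon.\qquad∎$$

## D Proof of the lower bounds

Take $x_0=0$. We use random instances, so we may fix the algorithm's own randomness.

### D.1 The cost of one hidden vector

**Lemma D.1.** If $\kappa\ge2000$, then $Q^{\rm unk}\ge Q^{\rm kn}\ge c\,n\min\{d,r\kappa\}$.

*Proof.* Let $p=\min\{d,\lfloor r\kappa/2000\rfloor\}$ and $\lambda=2000L/\kappa$. On the first $p$ coordinates $z$, put

$$f_i=\tfrac\lambda2\|z\|^2-\langle\xi_i,z\rangle,\qquad\xi_i\sim\mathcal N(0,400\epsilon^2nI_p/p).$$

Assumption 1 holds with the known matrix $\lambda I_p\oplus0$. The expected gap is $\Delta/10$, so Assumption 2 holds with probability at least $0.9$.

After at most $np/2$ queries, the gradient at the output is conditionally Gaussian with $\operatorname{tr}\Sigma\ge200\epsilon^2$, by Fact B.2. Fact B.1 with $t=\epsilon^{-2}$ bounds the success probability by $e/\sqrt{401}<0.14$. A valid algorithm would succeed with probability at least $0.6$. ∎

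### D.2 The construction

**Scalar functions.** Fix smooth monotone *gates* $\alpha,\beta,\gamma:[0,\infty)\to[0,1]$ such that:

- $\alpha=0$ on $[0,0.35]$ and $\alpha=1$ on $[0.4,\infty)$;
- $\beta=1$ on $[0,0.2]$ and $\beta=0$ on $[0.25,\infty)$;
- $\gamma=1$ on $[0,0.1]$, $\gamma=0$ on $[0.5,\infty)$, and $\gamma'\le-2$ on $[0.2,0.4]$.

Fix a smooth odd $\varphi_1$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. Let $C_\chi\ge1$ be a Lipschitz constant of $t\varphi_1'(t)$, and put $\rho=8C_\chi$. For a parameter $A\ge2\rho\sqrt n$, let $\varphi(t)=A\varphi_1(t/A)$. Let $R(z)=\sqrt{1+\|z\|^2}$.

**Variables.** Take a complete binary tree with $K=2^m$ leaves, where $2\le K\le\kappa$. Leaves have level $1$, and the root $o$ has level $m+1$. Put $s_k=2^{k/2}$ and $q=\lceil C_1\iota\rceil$, with $C_1$ large.

The variable is $(x,y)$. The part $x$ consists of two blocks $x_{k,1},x_{k,2}\in\mathbb R^q$ for each level $k\le m$, so it has dimension $d_x=2mq=O(\iota^2)$. The part $y$ has dimension $d_y=d-d_x$. The hypothesis $d\ge C\iota^2$ ensures $d_y\ge d/2\ge q$.

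All left children of level $k$ use the block $x_{k,1}$, and all right children use $x_{k,2}$. For a node $a\ne o$ of level $k$, let $\bar x_a$ be its block divided by $s_k$.

**Keys.** Independently draw a *key* $w_a\sim\mathcal N(0,I_q/q)$ for every $a\ne o$. For every leaf $a$, also draw independent *shares* $\xi_{a,i}\sim\mathcal N(0,nI_{d_y}/d_y)$ for $i\le n$. They define a second key $u_a=\frac1n\sum_i\xi_{a,i}$.

For $a\neq o$ of level $k$, put

$$\varrho_a=\|\bar x_a-w_a\|,\qquad \sigma_a=s_k\big(2+R(\bar x_a)-R(\bar x_a-w_a)\big).$$

Set $\sigma_o=0$. For a leaf $a$, put $\ell_a(y)=\frac1n\sum_i\varphi(\langle\xi_{a,i},y\rangle)$.

**The function.** Let $U_1=4\rho+4s_1$ and $U_{k+1}=2U_k+2s_k+4s_{k+1}$. Then $U_k=O(2^k)$. We define functions $V_a$ recursively. For a leaf,

$$V_a=2\rho+\ell_a(y)+\beta(\|y-u_a\|)\,\sigma_a.$$

For a node $a\ne o$ of level $k$ and a function $W$, define the *switch*

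$$\mathsf S_a[W]=\alpha(\varrho_a)V_a+(1-\alpha(\varrho_a))U_k+\beta(\varrho_a)W+s_k\gamma(\varrho_a).$$

For a node $a$ with left child $a'$ and right child $a''$, set

$$V_a=\mathsf S_{a'}\big[\mathsf S_{a''}[\sigma_a]\big].$$

Finally,

$$F(x,y)=\tfrac12\|y\|^2+\sum_{k=1}^m\sum_{j=1}^2s_kR(x_{k,j}/s_k)-V_o.$$

Informally, finishing the subtree of $a$ exposes $\sigma_a$, which points to $w_a$. Moving to $w_a$ replaces that subtree by a constant and opens the next task. This frees the lower blocks for reuse.

The function $F$ is affine in the $\ell_a$. Write $F=F^0-\sum_{\text{leaves }a}P_a(x)\ell_a(y)$, where each $P_a$ is a product of gates. The components are

$$F_i=F^0-\sum_{\text{leaves }a}P_a(x)\,\varphi(\langle\xi_{a,i},y\rangle),$$

and their average is $F$. The gates $\alpha$ and $\beta$ have disjoint closed supports. Hence near any point at most one $P_a$ is nonzero, and it takes values in $[0,1]$.

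### D.3 Geometry of the instance

Let $\mathcal E$ be the event that all keys have norm at most $2$, all shares have norm at most $2\sqrt n$, and every leaf satisfies

$$\langle\nabla\ell_a(y),y\rangle\le\tfrac12\|y\|^2\qquad\text{whenever }\|y\|\ge\rho.\tag{5}$$

**Lemma D.2.** $\Pr(\mathcal E)\ge0.99$.

*Proof.* By Fact B.3, each norm bound fails with probability at most $e^{-q/2}$.

For (5), let $\chi(t)=t\varphi'(t)$, which is odd and $C_\chi$-Lipschitz. Define

$$Z_b=\sup_{\|y\|\le b}\frac1n\sum_i\chi(\langle\xi_{a,i},y\rangle).$$

By symmetry we may insert independent signs in the sum. Contraction then gives $\mathbb EZ_b\le C_\chi b\,\mathbb E\|u_a\|\le C_\chi b$. As a function of the underlying standard Gaussians, $Z_b$ is $C_\chi b/\sqrt{d_y}$-Lipschitz.

For $b=2^j\rho$ with $j\ge1$, we have $b^2/8=2^jC_\chi b$. Therefore

$$\Pr(Z_b>b^2/8)\le e^{-d_y(2^j-1)^2/2}.$$

These probabilities sum to at most $2e^{-d_y/2}$. The bound $Z_b\le b^2/8$ implies (5) on $b/2\le\|y\|\le b$. A union bound over $O(nK)$ events finishes the proof. ∎

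**Lemma D.3 (Gradient and gap).** On $\mathcal E$, we have $F(0)-\inf F\le C_0K$. Moreover, $\|\nabla F\|\ge1/5$ wherever $\varrho_{o''}>1/2$, where $o''$ is the right child of the root.

*Proof.* If $\|y\|\ge\rho$, all gates $\beta(\|y-u_a\|)$ vanish nearby. Then (5) gives $\langle\nabla_yF,y\rangle\ge\|y\|^2/2$. This proves the gradient bound in that region. It also shows that $\inf F$ may be taken over $\|y\|\le\rho$.

Now let $\|y\|\le\rho$. Then $|\langle\xi_{a,i},y\rangle|\le A$, so $\ell_a(y)=\langle u_a,y\rangle$ and $\nabla\ell_a(y)=u_a$. At level $k$ we have $0\le\sigma_a\le4s_k$. By induction, $0\le V_a\le U_k$, and every argument $W$ of a switch is nonnegative. Thus

$$F(0)-\inf F\le2\sum_{k\le m}s_k+U_{m+1}=O(K).$$

For the gradient, read the formula for $V_o$ from the outside in. At a switch $\mathsf S_a[W]$, enter $V_a$ if $\varrho_a>0.4$, enter $W$ if $\varrho_a<0.2$, and stop otherwise. Also stop on reaching a term $\sigma_a$ or a leaf function.

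Near the current point, $V_o$ equals the final expression, plus a constant, plus the terms $s_k\gamma(\varrho_a)$ of the switches passed. The switches met use distinct blocks. Within $\mathsf S_a[W]$, the block of $a$ does not occur in $W$. It occurs in $V_a$ only through a term $\omega\sigma_a$, where $\omega\in[0,1]$ does not depend on that block.

Let $e=(\bar x_a-w_a)/\varrho_a$, viewed as a unit direction in the block of the node $a$ where we stop. There are three cases.

*We stop at a switch $\mathsf S_a[W]$.* Here $\varrho_a\in[0.2,0.4]$. With the gates evaluated at $\varrho_a$,

$$\partial_eF=\frac{\alpha'\,(U_k-V_a)-\beta'\,W}{s_k}-\gamma'+\big\langle(1-\alpha\omega)\nabla R(\bar x_a)+\alpha\omega\nabla R(\bar x_a-w_a),\,e\big\rangle.$$

The three terms are at least $0$, $2$ and $-1$. So $\partial_eF\ge1$.

*We stop at $\sigma_a$ for an internal node $a$.* Since $\varrho_{o''}>1/2$, we have $a\ne o$. We entered $V_a$, so $\varrho_a>0.4$. The term $\sigma_a$ has coefficient one, and

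$$\partial_eF=-\gamma'(\varrho_a)+\frac{\varrho_a}{\sqrt{1+\varrho_a^2}}>\frac13.$$

*We stop at a leaf function $V_a$.* If $\|y-u_a\|\le0.2$, the preceding computation applies. Otherwise

$$\nabla_yF=\Big(1-\frac{\beta'(\|y-u_a\|)\,\sigma_a}{\|y-u_a\|}\Big)(y-u_a).$$

Since $\beta'\le0$, this has norm at least $0.2$. ∎

**Lemma D.4 (Curvature).** Let $I_x$ project onto the $x$-coordinates. Let $\Pi_i$ project onto the span of the shares $\xi_{a,i}$ of component $i$, which has dimension at most $\min\{K,d\}$. On $\mathcal E$,

$$\pm\nabla^2F_i\preceq C\Big(I+A\,I_x+\frac nA\,\Pi_i\Big)\quad\text{everywhere}.$$

*Proof.* The gates are constant near zero. So the radial gates, like $R$, have first and second derivatives bounded independently of the dimension. The regularizers in $F^0$ have Hessian of norm $O(1)$.

Expand $V_o$ with every $\ell_a$ set to zero. Each term is a product of gates, one for each enclosing switch, and one of the following factors:

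- $(1-\alpha(\varrho_a))U_k+s_k\gamma(\varrho_a)$ for a node of level $k$;
- $\sigma_a$ for a node of level $k+1$;
- $2\rho+\beta(\|y-u_a\|)\sigma_a$ for a leaf, in which case $k=1$.

Call $k$ the level of the term, and count $y$ as a block of level $1$.

Because $\alpha$ and $\beta$ have disjoint closed supports, the terms that are nonzero near a given point lie along one nested chain of switches. There are thus $O(1)$ of them per level. A term of level $k$ involves only blocks of level at least $k$, and each block occurs in at most two factors. In the rescaled variables $x_{l,j}/s_l$ and $y$, each block of its Hessian has norm $O(2^k)$.

In the original variables, the Hessian block between levels $l$ and $l'$ therefore has norm at most

$$\sum_{k\le\min\{l,l'\}}\frac{C2^k}{s_ls_{l'}}=O\big(2^{-|l-l'|/2}\big).$$

These bounds have bounded row sums, so $\|\nabla^2F^0\|=O(1)$. Likewise $\|\nabla P_a\|$ and $\|\nabla^2P_a\|$ are $O(1)$, because $\sum_l1/s_l<\infty$.

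It remains to treat the one share term that can be nonzero near the point. We have $|\varphi|\le CA$, $|\varphi'|\le C$ and $|\varphi''|\le C/A$. Along a direction $(\dot x,\dot y)$, the second derivative of this term has absolute value at most

$$C\Big(A\|\dot x\|^2+\|\dot x\|\,|\langle\xi_{a,i},\dot y\rangle|+\frac{\langle\xi_{a,i},\dot y\rangle^2}A\Big).$$

The middle term is bounded by the sum of the other two, and $\langle\xi_{a,i},\dot y\rangle^2\le4n\|\Pi_i\dot y\|^2$. ∎

### D.4 The keys must be found in order

**Lemma D.5.** Suppose an algorithm makes at most $ndK/5$ exact value queries to $F_1,\dots,F_n$. With probability at least $0.99$, its output has $\varrho_{o''}>1/2$.

*Proof.* List the keys $w_a$ in post-order: left subtree, right subtree, node. Insert $u_a$ immediately before $w_a$ for each leaf. There are fewer than $3K$ keys, and the last is $w_{o''}$.

A point *hits* $w_a$ if $\varrho_a\le1/2$, and hits $u_a$ if $\|y-u_a\|\le1/2$. The gates of a key that is not hit have the values $\alpha=1$ and $\beta=\gamma=0$.

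Apart from its gates, a key enters $F_i$ through one term. For every key except the first, that term is multiplied by the $\beta$-gate of the preceding key:

- The key $w_a$ enters through $\sigma_a$. This is multiplied by the $\beta$-gate of $w_{a''}$ if $a$ is internal, and by that of $u_a$ if $a$ is a leaf.
- The shares of $u_a$ enter through $P_a\varphi(\langle\xi_{a,i},y\rangle)$. Unless $a$ is the first leaf, it is the leftmost leaf in the subtree of some right child. The key of that child's left sibling immediately precedes $u_a$, and its $\beta$-gate is a factor of $P_a$.

Divide time into one phase per key, in the listed order. The phase of $u_a$ has $\lfloor nd_y/2\rfloor$ queries, and the phase of $w_a$ has one. Since $K\lfloor nd_y/2\rfloor\ge ndK/5$, the algorithm finishes before the last phase. Fill the remaining time with queries at its output.

Consider a simulated oracle. In each phase, it evaluates $F_i$ with the gates of the current key and all later keys *frozen* at $\alpha=1$, $\beta=\gamma=0$. By the two observations above, its reply depends only on the query, on the earlier keys and their shares, and on one more item. That item is $w_a$ in the phase of $w_a$. It is the single number $\langle\xi_{a,i},y\rangle$ in the phase of $u_a$.

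Just before any simulated query, condition on the earlier keys and shares and on the measurements already made in the current phase. This determines the query. Later keys retain their original distributions. So does a current key $w_a$, since its phase has only one query. A current key $u_a$ is conditionally Gaussian with $\Sigma\preceq I/d_y$ and $\operatorname{tr}\Sigma\ge1/2$, by Fact B.2.

By Fact B.1, the query hits any given frozen key with probability at most $e^{-q/25}$. The probability of any such hit is $O(ndK^2e^{-q/25})\le0.01$. If there is none, the simulated and true runs coincide by induction. The query of the last phase is then the true output, and it does not hit $w_{o''}$. ∎

### D.5 Final proof of Theorem 3

Let

$$\bar K=c_1\min\Big\{\frac{r\kappa}d,\ \frac{K_\star}{1+\iota^2/r}\Big\},$$

with $c_1$ small. If $\bar K<2$, Lemma D.1 already gives the first bound. Otherwise let $K$ be the largest power of two not exceeding $\bar K$, and set $A=2\rho\sqrt{n/\theta_K}$.

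Define $f_i(z)=10\epsilon\lambda F_i(z/\lambda)$, where $\lambda=\Delta/(10\epsilon C_0K)$. On $\mathcal E$, Lemma D.3 gives Assumption 2. It also gives $\|\nabla f(z)\|\ge2\epsilon$ whenever $z/\lambda$ does not hit $w_{o''}$.

The scaling multiplies Hessians by $100C_0KL/\kappa$. By Lemma D.4 and $A\ge\sqrt n$, Assumption 1 holds provided

$$KA\le c\kappa,\qquad K\Big(d+Ad_x+\frac nA\min\{K,d\}\Big)\le c\,r\kappa.\tag{6}$$

Since $K\le K_\star$, we have $\sqrt{\theta_K}\ge K_\star/N$, that is, $\sqrt{n/\theta_K}\le\kappa/K_\star$. Also $\min\{K,d\}\le r/\theta_K$. Hence

$$A\le\frac{2\rho\kappa}{K_\star},\qquad\frac nA\min\{K,d\}\le\frac{r\kappa}{K_\star}.$$

Together with $d_x=O(\iota^2)$ and the choice of $\bar K$, these inequalities give (6).

By Lemmas D.2 and D.5, with probability at least $0.98$ the instance is admissible and an algorithm with $ndK/5$ queries fails on it. So the algorithm fails with probability at least $0.98$ on some fixed admissible instance. Thus $Q^{\rm unk}\ge ndK/5$. Combining this with Lemma D.1 proves the first bound.

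For the second bound, replace $\Pi_i$ in Lemma D.4 by the projection onto all $y$-coordinates. The resulting curvature matrix is diagonal, common to all components and independent of the keys. Revealing it therefore gives no information. Repeat the argument with $d$, $r/d$ and $K_\circ$ in place of $\min\{K,d\}$, $\theta_K$ and $K_\star$. ∎
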